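# GAP-FREE TWO-SIDED PERTURBATION BOUNDS FOR TRUNCATED *GSVD*

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the worst-case change in the truncated GSVD solution of a given least-squares problem when the coefficient matrix $A$, the regularization matrix $L$ and the right-hand side are all perturbed. Let $\lambda\in(0,\infty)$ be the smallest retained generalized singular value. For perturbations of $\left[\begin{smallmatrix}A\\ \lambda L\end{smallmatrix}\right]$ of 2-norm up to a quarter of its smallest singular value, we prove upper and lower bounds that require no gap in the spectrum. They differ by an absolute constant times $\chi^2$, where $\chi$ is at most the condition number of the nonsingular GSVD factor, and at most 1 in standard form. The bounds consist of the corresponding bound for Tikhonov regularization and one further term, of Menshov–Rademacher type. In standard form, the worst-case errors for 2-norm and Frobenius-norm perturbations differ by at most a factor of order $\log\log(1/\text{relative gap})$, and this order is attained.

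*AMS subject classification:* 65F22, 65F35, 15A60.

*Keywords:* Ill-posed problems, truncated GSVD, Tikhonov regularization, perturbation theory, triangular truncation.

## 1. Introduction

This paper deals with the sensitivity of regularized solutions to an ill-conditioned problem $\min\|Ax-b\|$. In discrete ill-posed problems the matrix is often inexact, and its errors may well exceed the spacing of the singular values near the truncation point. A perturbation theory for such problems should therefore not presuppose a gap.

We use the following notation. The 2-norm is $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, the pseudoinverse of $Z$ is $Z^+$, and $\kappa(X)=\|X\|\|X^{-1}\|$. The entrywise product is $\circ$, and $\operatorname{tril}(G)$ is the lower triangular part of $G$. We write $s\lesssim t$ if $s$ is at most an absolute constant times $t$, and $s\asymp t$ if $s\lesssim t\lesssim s$.

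We assume that

$$A\in\mathbb R^{m\times n},\quad L\in\mathbb R^{p\times n},\quad m\ge n\ge p,\quad N(A)\cap N(L)=\{0\},\tag{1.1}$$

where $N(\cdot)$ is the null space. The Tikhonov solution $x_\lambda$ minimizes $\|Ax-b\|^2+\lambda^2\|Lx\|^2$. The truncated GSVD (TGSVD) solution $x_k$, introduced by Hansen [6], keeps the components belonging to the largest generalized singular values of $(A,L)$. Hansen's perturbation theorem [6, Theorem 4.1] gives upper bounds for both solutions when only $b$ is perturbed, and it indicates that the two are about equally sensitive.

For $x_\lambda$, matrix perturbations have since been treated in [3, 7, 9, 10]. For truncation, the closest results that we know concern $L=I_n$. Hansen [5, Theorem 3.4] gives an upper bound for perturbations smaller than the gap at the truncation point. Bergou, Gratton and Tshimanga [2] find the exact Frobenius-norm condition number, a first-order quantity which also requires a gap. Perturbation expansions for the truncated matrix itself are given in [16].

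Here we perturb $A$, $L$ and $b$ by finite amounts, allow the gap to be zero, and bound the worst-case error from both sides for each individual problem. The matrix perturbation is restricted only by (3.1) below. The two bounds agree up to an absolute constant whenever the number $\chi$ in (2.4) is bounded, which includes every standard-form problem. To our knowledge the result is new in that case too.

Section 2 introduces the GSVD quantities that we need. Section 3 analyzes how much of a single vector can cross the truncation point. Section 4 contains the main results, Theorems 4.1 and 4.2. In Section 5 we examine the role of the gap and make the comparison with earlier bounds.

## 2. The GSVD and the filter factors

Under (1.1) there is a nonsingular matrix $X=[w_1,\dots,w_n]$ such that

$$Aw_i=\sigma_iu_i,\qquad Lw_i=\mu_iv_i,\qquad \sigma_i,\mu_i\ge0,\qquad\sigma_i^2+\mu_i^2=1.\tag{2.1}$$

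Here the $u_i$ are orthonormal, and so are the $v_i$ with $\mu_i>0$ [15]. We fix one such GSVD, ordered so that $\gamma_i=\sigma_i/\mu_i\in[0,\infty]$ is nonincreasing. We extend the $u_i$ to an orthonormal basis of $\mathbb R^m$ and put $\beta_i=u_i^Tb$.

Throughout, $k\le n$ is an index with $k<m$ and $0<\gamma_k<\infty$, and

$$\lambda=\gamma_k,\qquad Z=\begin{bmatrix}A\\ \lambda L\end{bmatrix}.$$

The vectors $Zw_i$ are orthogonal, with lengths $s_i=(\sigma_i^2+\lambda^2\mu_i^2)^{1/2}$. The two solutions are

$$x_k=A_k^Ib=\sum_{i\le k}\frac{\beta_i}{\sigma_i}w_i,\qquad x_\lambda=A_\lambda^Ib=Z^+\begin{bmatrix}b\\0\end{bmatrix}=\sum_{i\le n}\frac{\sigma_i\beta_i}{s_i^2}w_i.\tag{2.2}$$

Our ordering is the reverse of that in [6], and our $k$ includes the components in $N(L)$.

The filter factors are $f_i=\sigma_i^2/s_i^2$ for $i\le n$, and $f_i=0$ for $n<i\le m$. They are nonincreasing, $f_k=\frac12$, and

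$$H\equiv AA_\lambda^I=\sum_{i=1}^m f_iu_iu_i^T.\tag{2.3}$$

We also define

$$\begin{gathered}\xi=\|Z^+\|,\qquad \alpha=\|(I-H)^{1/2}A\|,\qquad \chi=\alpha\xi,\\ \rho_i=(1-f_i)^{1/2}|\beta_i|,\qquad \rho^2=\sum_{i=1}^m\rho_i^2=\|Ax_\lambda-b\|^2+\lambda^2\|Lx_\lambda\|^2.\end{gathered}\tag{2.4}$$

**THEOREM 2.1:** *We have*

$$\|x_k-x_\lambda\|\le\xi\rho,\qquad \|A^Tu_k\|\le\sqrt2\,\alpha,\qquad \tfrac12\le\chi\le\kappa(X).\tag{2.5}$$

*If $L$ is square and nonsingular, then $\chi\le\kappa(L)$. If $A^TA$ and $L^TL$ have a common orthonormal eigenbasis along which their eigenvalues are nonincreasing and nondecreasing, respectively, then $\chi\le1$.*

**PROOF:** The orthogonal components of $Z(x_k-x_\lambda)$ have lengths $(1-f_i)f_i^{-1/2}|\beta_i|$ for $i\le k$ and $f_i^{1/2}|\beta_i|$ for $i>k$. Each is at most $\rho_i$, which gives the first inequality. The second follows from $(I-H)^{1/2}u_k=u_k/\sqrt2$. Consequently
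$$\sigma_k=u_k^TAw_k\le\sqrt2\,\alpha\,\xi s_k=2\chi\sigma_k.$$

Next, $\xi=\|X\operatorname{diag}(s_i^{-1})\|$ and $\alpha=\|\operatorname{diag}(\lambda\sigma_i\mu_i/s_i)X^{-1}\|$. Since $\lambda\sigma_i\mu_i/s_i\le\min\{1,\lambda\}\le s_i$, we get $\chi\le\kappa(X)$. The formula for $\alpha$ also gives $\alpha\le\lambda\|L\|$, while $\xi\le\|L^{-1}\|/\lambda$ for nonsingular $L$.

In the last case, call the eigenvalues $p_i^2$ and $q_i^2$. Then $\gamma_i=p_i/q_i$ and $p_k=\lambda q_k$, so
$$\alpha\le\max_i\min\{p_i,\lambda q_i\}\le p_k\le\min_i\max\{p_i,\lambda q_i\}\le\xi^{-1}.\qquad\blacksquare$$

**REMARK:** The last case includes $A=\exp(-tL^TL)$, $t>0$, with any discrete derivative $L$, however ill-conditioned. Also, replacing $(A,L)$ by $(AX,LX)$ makes $\chi\le1$ for every pair. This amounts to measuring solutions in the graph norm $(\|Ax\|^2+\|Lx\|^2)^{1/2}$ and matrix perturbations in the induced norm.

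## 3. Understanding the truncation point

Let $\eta$ be the permitted size of the perturbation of $Z$. From now on we assume

$$0<\omega\equiv\eta\,\xi\le\tfrac14.\tag{3.1}$$

For comparison, at $\omega=1$ a perturbation can make $Z$ rank deficient.

Let $\mathcal I_+=\{1,\dots,k\}$ and $\mathcal I_-=\{k+1,\dots,m\}$. The distance from $f_i$ to the opposite group of filter factors is
$$d_i=f_i-f_{k+1}\quad(i\in\mathcal I_+),\qquad d_i=f_k-f_i\quad(i\in\mathcal I_-).$$
The smallest distance is $g=d_k=d_{k+1}$, which may be zero. It is of the same order as the relative gap $1-\gamma_{k+1}/\gamma_k$, with $\gamma_{n+1}=0$. Put

$$D_i=\omega+d_i,\qquad \nu_i=\lfloor\log_2(D_i/\omega)\rfloor,\qquad a_i=\frac{\omega}{D_i}\,\rho_i.\tag{3.2}$$

We call $\nu_i$ the *level* of $i$, and write $a_\pm$ for the restriction of $a=(a_i)$ to $\mathcal I_\pm$.

**DEFINITION 3.1:** For a finite nonempty set $T\subset[0,\infty)$ let

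$$\mathcal M(T)=\max_\pi\ \operatorname{trace}\Big(\big[\sqrt{\pi_s\pi_t}\,\min\{s,t\}\big]_{s,t\in T}^{\,1/2}\Big),\tag{3.3}$$

where $\pi$ ranges over the probability vectors on $T$ and the exponent denotes the matrix square root. The *truncation term* is

$$\Phi=\mathcal M(T_+)+\mathcal M(T_-),\qquad T_\pm=\Big\{\sum_{i\in\mathcal I_\pm,\ \nu_i\ge\nu_j}a_i^2\ :\ j\in\mathcal I_\mp\Big\}.\tag{3.4}$$

Each of $T_\pm$ has $O(\log(1/\omega))$ points, whatever the size of $A$.

For the proofs we need another description of $\Phi$. Let $\mathcal I$ and $\mathcal J$ be nonempty index sets on opposite sides of the truncation point. For $j\in\mathcal J$ and $i\in\mathcal I$, put $\Lambda_{ji}=1$ if $\nu_i\ge\nu_j$, and $\Lambda_{ji}=0$ otherwise. Define the seminorm
$$\mathcal N(c)=\mathcal N_{\mathcal J,\mathcal I}(c)=\max_{\|G\|\le1}\|(G\circ\Lambda)c\|,\qquad c\in\mathbb R^{\mathcal I}.$$

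**LEMMA 3.2:** *$\mathcal N(c)$ is nondecreasing in each $|c_i|$, and $\mathcal N(c)\ge\|c\|$ if $\mathcal J$ contains $k$ or $k+1$. If the support of $c$ meets at most $r\ge1$ levels, then*

$$\mathcal N(c)\le(1+\lceil\log_2r\rceil)\,\|c\|.\tag{3.5}$$

*Moreover, $\mathcal N_{\mathcal I_\mp,\mathcal I_\pm}(a_\pm)=\mathcal M(T_\pm)$.*

**PROOF:** A diagonal contraction acting on $c$ can be absorbed into $G$, which proves monotonicity. A row of $\Lambda$ with index $k$ or $k+1$ consists of ones, which proves the lower bound.

By duality, $\mathcal N(c)$ is the maximum over unit vectors $y$ of the sum of the singular values of $Y=\operatorname{diag}(y)\Lambda\operatorname{diag}(c)$. Put $t_j=\sum_i\Lambda_{ji}c_i^2$. The rows of $\Lambda$ have nested supports, so $YY^T=[y_jy_l\min\{t_j,t_l\}]$. Rows of $\Lambda\operatorname{diag}(c)$ with equal $t_j$ coincide. They can be merged, by adding their weights $y_j^2$, without changing $Y^TY$. Thus $\mathcal N(c)=\mathcal M(T)$ with $T=\{t_j\}$.

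If $T=\{0\}$, then (3.5) is trivial. Otherwise let $\tau_1<\dots<\tau_q$ be the positive elements of $T$, so that $q\le r$, and let $\tau_0=0$. The same calculation gives

$$\mathcal M(T)=\max_{\|G\|\le1}\|\operatorname{tril}(G)v\|,\qquad v_l=(\tau_l-\tau_{l-1})^{1/2}.\tag{3.6}$$

Repeated halving splits $\operatorname{tril}(G)$ into its diagonal and $\lceil\log_2q\rceil$ further matrices. Each of these consists of submatrices of $G$ with disjoint rows and columns, and so has norm at most 1. Since $\|v\|\le\|c\|$, (3.5) follows. ■

**REMARK:** The functional (3.6) is not new. It is the matrix form of the best constant in the Menshov–Rademacher inequality for given coefficients, and (3.5) is the classical estimate. The link with triangular truncation goes back to Kwapień and Pełczyński [8]. The dependence on the coefficients is studied in [1, 13].

We shall use a standard fact that also underlies the $\sin\Theta$ theorem [4]. If $p_j+q_i\ge\delta>0$ for all $i,j$, then

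$$\big\|[G_{ji}/(p_j+q_i)]\big\|\le\|G\|/\delta.\tag{3.7}$$

Indeed, the matrix on the left equals $\int_0^\infty e^{-s\operatorname{diag}(p_j)}Ge^{-s\operatorname{diag}(q_i)}\,ds$.

**LEMMA 3.3:** *Let $t_j$, $j\in\mathcal J$, be any numbers with $D_j-D_k\le t_j\le D_j+\omega$. Then, for every $G$,*

$$\Big\|G\circ\Big[\frac{D_i}{D_i+t_j}\Big]-G\circ\Lambda\Big\|\le8\|G\|.\tag{3.8}$$

**PROOF:** Split the difference according to $l=\nu_i-\nu_j$. For fixed $l$, the entries form blocks with disjoint rows and columns, one for each value of $\nu_j$. It is enough to bound each block.

For $l\ge0$ the multiplier of $G_{ji}$ is $-t_j/(D_i+t_j)$. Here $0\le t_j\le3\cdot2^{\nu_j}\omega$ and $D_i+t_j\ge2^{\nu_i}\omega$. By (3.7) the block has norm at most $3\cdot2^{-l}\|G\|$.

For $l<0$ the multiplier is $D_i/(D_i+t_j)$. Here $D_i\le2^{\nu_i+1}\omega$ and $D_i+t_j\ge D_j\ge2^{\nu_j}\omega$. The block has norm at most $2^{l+1}\|G\|$. Summing over $l$ gives $(6+2)\|G\|$. ■

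We can now prove a $\sin\Theta$ theorem for a single vector. Bounds for Ritz vectors that likewise exploit more than the smallest gap appear in [11].

**THEOREM 3.4:** *Let $\tilde H=H+\Delta$ be symmetric, with $\|\Delta\|\le\omega$, eigenvalues $\tilde f_1\ge\dots\ge\tilde f_m$ and orthonormal eigenvectors $\tilde u_j$. Let $(\mathcal I,\mathcal J)=(\mathcal I_\pm,\mathcal I_\mp)$, $z=\sum_{i\in\mathcal I}z_iu_i$ and $c_i=\omega z_i/D_i$. Then*

$$\Big(\sum_{j\in\mathcal J}(\tilde u_j^Tz)^2\Big)^{1/2}\le27\,\mathcal N(c).\tag{3.9}$$

*If also $\|\Delta\|_F\le\sqrt2\,\omega$, then the left side is at most $8\|c\|$.*

**PROOF:** We take $\mathcal I=\mathcal I_+$. The other case follows in the same way with $-H$ and $-\tilde H$.

Weyl's inequality gives $|\tilde f_j-f_j|\le\omega$, so the numbers $t_j=f_{k+1}-\tilde f_j+\omega$ satisfy the hypothesis of Lemma 3.3. Since $D_i+t_j=f_i-\tilde f_j+2\omega$,
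$$(D_i+t_j)\,\tilde u_j^Tu_i=\tilde u_j^T(2\omega I-\Delta)u_i\equiv\omega G_{ji},\qquad\|G\|\le3.$$
Hence $\tilde u_j^Tz=\sum_iG_{ji}D_i(D_i+t_j)^{-1}c_i$. By Lemmas 3.3 and 3.2, the left side of (3.9) is at most $3\mathcal N(c)+24\|c\|\le27\mathcal N(c)$.

For the last assertion write $z=z'+z''$, where $z'$ contains the terms with $d_i\le2\omega$. Then $\|z'\|\le3\|c\|$. For the other terms, $f_i-\tilde f_j\ge d_i-\omega\ge D_i/3$, and therefore
$$|\tilde u_j^Tz''|=\Big|\tilde u_j^T\Delta\sum_{d_i>2\omega}\frac{z_iu_i}{\tilde f_j-f_i}\Big|\le\frac{3\|c\|}{\omega}\,\|\Delta\tilde u_j\|.$$
Summing squares over $j$ and adding the contribution of $z'$ gives $(3\sqrt2+3)\|c\|\le8\|c\|$. ■

## 4. Perturbation analysis

Consider perturbed data $\tilde A=A+E$, $\tilde L=L+F$ and $\tilde b=b+e$ with

$$\|\delta Z\|\le\eta,\qquad\|e\|\le\varepsilon,\qquad\text{where }\ \delta Z=\begin{bmatrix}E\\ \lambda F\end{bmatrix}.\tag{4.1}$$

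A tilde marks quantities computed from these data with the same $k$ and $\lambda$. The worst-case errors are
$$W_k=\sup\|\tilde x_k-x_k\|,\qquad W_\lambda=\sup\|\tilde x_\lambda-x_\lambda\|.$$
The suprema are over (4.1) and, in case of ties, over all ordered GSVDs of the perturbed pair. We define $W_k^{\rm Fro}$ in the same way with $\|\delta Z\|_F\le\eta$. Finally, put

$$B=\varepsilon+\eta\|x_\lambda\|+\omega\rho.\tag{4.2}$$

**THEOREM 4.1:** *Assume (1.1), $k<m$, $0<\lambda=\gamma_k<\infty$ and (3.1). Then all the perturbed solutions are defined, and*

$$W_k\le\xi\,(18B+180\,\Phi),\qquad W_k^{\rm Fro}\le\xi\,(18B+180\|a\|),\qquad W_\lambda\le\tfrac43\,\xi B.\tag{4.3}$$

**PROOF:** By (3.1), $\tilde Z=Z+\delta Z$ has full column rank and $\|\tilde Z^+\|\le\frac43\xi$. As in [12, 14], we compare the orthogonal projectors $P=ZZ^+$ and $\tilde P=\tilde Z\tilde Z^+$. They have equal rank, so
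$$\|\tilde P-P\|=\|(I-\tilde P)P\|,\qquad\|\tilde P-P\|_F=\sqrt2\,\|(I-\tilde P)P\|_F.$$
Moreover, $(I-\tilde P)P=-(I-\tilde P)\,\delta Z\,Z^+$, whence $\|\tilde P-P\|\le\omega$.

The matrices $H$ and $\tilde H$ are the leading $m\times m$ blocks of $P$ and $\tilde P$. Thus $\Delta=\tilde H-H$ satisfies $\|\Delta\|\le\omega$, and also $\|\Delta\|_F\le\sqrt2\,\omega$ in the Frobenius case. In particular

$$\tilde f_i\ge\tfrac14\quad(i\le k),\qquad\tilde f_j\le\tfrac34\quad(j>k),\tag{4.4}$$

so $\tilde x_k$ is defined.

For $y\in\mathbb R^m$ let $\hat y=\left[\begin{smallmatrix}y\\0\end{smallmatrix}\right]$, $x=Z^+\hat y$ and $r=(I-P)\hat y$. From $\hat y=\tilde Zx-\delta Z\,x+r$ we get
$$\tilde Z^+\hat y-x=\tilde Z^+(\tilde Pr-\delta Z\,x),\qquad(\tilde P-P)\hat y=\tilde Pr+(I-\tilde P)\,\delta Z\,x.$$
Here $\|\tilde Pr\|\le\omega\|r\|=\omega\|(I-H)^{1/2}y\|$. With $q(y)=\eta\|A_\lambda^Iy\|+\omega\|(I-H)^{1/2}y\|$, it follows that

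$$\|(\tilde A_\lambda^I-A_\lambda^I)y\|\le\tfrac43\xi\,q(y),\qquad\|\Delta y\|\le q(y).\tag{4.5}$$

Taking $y=b$ and adding $\|\tilde A_\lambda^Ie\|\le\frac43\xi\varepsilon$ proves the bound for $W_\lambda$.

We now write the TGSVD solutions as Tikhonov solutions with modified right-hand sides. Let
$$y=\sum_{i\le k}\frac{\beta_i}{f_i}u_i,\qquad K_+=\sum_{i\le k}\frac{\tilde u_i\tilde u_i^T}{\tilde f_i},\qquad K_-=\sum_{j>k}\frac{\tilde u_j\tilde u_j^T}{1-\tilde f_j},\qquad\tilde y=K_+\tilde b.$$
By (2.2), $x_k=A_\lambda^Iy$ and $\tilde x_k=\tilde A_\lambda^I\tilde y$. Hence

$$\tilde x_k-x_k=(\tilde A_\lambda^I-A_\lambda^I)y+\tilde A_\lambda^I(\tilde y-y).\tag{4.6}$$

Put $z_+=(I-H)y$ and $z_-=b-Hy$. The identity $K_+\tilde H+K_-(I-\tilde H)=I$ yields

$$\tilde y-y=K_+(z_-+e)-K_-z_++(K_--K_+)\Delta y.\tag{4.7}$$

For any $v\in\mathbb R^m$ we have $\|\tilde A_\lambda^Iv\|\le\frac43\xi\|\tilde P\hat v\|=\frac43\xi\|\tilde H^{1/2}v\|$. By (4.4), $\tilde H^{1/2}K_+$ has norm at most 2, while $\tilde H^{1/2}K_-$ and $\tilde H^{1/2}(K_--K_+)$ have norm at most $2\sqrt3$.

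The vector $z_\pm$ is a combination of the $u_i$ with $i\in\mathcal I_\pm$, and its coefficients have modulus at most $\sqrt2\rho_i$. By Theorem 3.4 and Lemma 3.2, its projection onto the range of $K_\mp$ has norm at most $27\sqrt2\,\mathcal M(T_\pm)$. Combining (4.5)–(4.7), we obtain
$$\|\tilde x_k-x_k\|\le\tfrac43\xi\big[(1+2\sqrt3)\,q(y)+2\varepsilon+54\sqrt6\,\Phi\big].$$
By (2.5), $q(y)\le\eta\|x_k\|+2\omega\rho\le\eta\|x_\lambda\|+3\omega\rho$. This proves the bound for $W_k$. In the Frobenius case, the last part of Theorem 3.4 replaces $27\Phi$ by $8(\|a_+\|+\|a_-\|)\le27\|a\|$. ■

**REMARK:** The bound for $W_\lambda$ is essentially Wedin's least-squares bound [17] applied to $Z$. It is included for comparison.

The next theorem shows that every term in (4.3) is needed for the given $A$, $L$ and $b$, up to a factor of order $\chi^2$.

**THEOREM 4.2:** *Under the assumptions of Theorem 4.1,*

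$$\xi(B+\Phi)\lesssim\chi^2W_k,\qquad\xi(B+\|a\|)\lesssim\chi^2W_k^{\rm Fro},\qquad\xi B\lesssim\chi^2W_\lambda.\tag{4.8}$$

*If $L=I_n$, the first two bounds remain true when the suprema are restricted to $F=0$.*

**PROOF:** We construct perturbations for one term at a time. Data not mentioned are left unchanged. In Steps 1–3, $(W,x)$ denotes any of $(W_k,x_k)$, $(W_k^{\rm Fro},x_k)$ and $(W_\lambda,x_\lambda)$. We use $\chi\ge\frac12$ freely, together with

$$u_k^TAA_k^I=u_k^T,\qquad u_k^TAA_\lambda^I=\tfrac12u_k^T,\qquad\|A^Tu_k\|\le\sqrt2\,\alpha.\tag{4.9}$$

*Step 1: the right-hand side.* Taking $e=\varepsilon u_k$ and using (4.9) gives $\xi\varepsilon\le2\sqrt2\,\chi W$.

*Step 2: a change of variables.* We claim that

$$\xi\eta\|x\|\le W,\qquad\xi\omega\rho_k\le2\chi W.\tag{4.10}$$

For $x\ne0$, choose a unit vector $v$ with $\|Zv\|=1/\xi$ and $v^Tx\le0$. Let $\Xi=I+\omega vx^T/\|x\|$ and $(\tilde A,\tilde L)=(A\Xi,L\Xi)$. Then $\|\delta Z\|_F=\eta$ and
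$$\tilde x=\Xi^{-1}x=x-\frac{\omega\|x\|}{1+\omega v^Tx/\|x\|}\,v.$$
This proves the first inequality. The second follows because (4.9) gives $\rho_k\le2\alpha\|x\|$.

*Step 3: a plane rotation.* Let $\rho_*^2=\rho^2-\rho_k^2$, and suppose $\rho_*>0$. The nonzero vector $y=\sum_{i\ne k}(1-f_i)\beta_iu_i$ satisfies
$$y^Tu_k=0,\qquad y^Tb=\rho_*^2,\qquad\|y\|\le\rho_*,\qquad\|A^Ty\|\le\alpha\rho_*.$$
Put $\theta=\eta/(2\alpha)\le\frac14$, $S=\theta(yu_k^T-u_ky^T)/\rho_*$ and $\tilde A=RA$ with $R=e^{\pm S}$. Since $S$ is skew-symmetric,
$$\|E\|_F\le\|SA\|_F\le\sqrt3\,\theta\alpha\le\eta.$$

This perturbation has the same effect on the solution as replacing $b$ by $R^Tb$. The angle of rotation is $\varphi=\theta\|y\|/\rho_*\le\frac14$, and
$$u_k^T(R^T-I)b=(\cos\varphi-1)\beta_k\pm\theta\rho_*\frac{\sin\varphi}{\varphi}.$$
For one of the signs this has modulus at least $0.98\,\theta\rho_*$. By (4.9), $W\ge\theta\rho_*/(3\alpha)$, that is, $\xi\omega\rho_*\le6\chi^2W$.

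Since $\eta\|x_\lambda\|\le\eta\|x_k\|+\omega\rho$, Steps 1–3 prove $\xi B\lesssim\chi^2W$ in all three cases.

*Step 4: a rotation across the truncation point.* Let
$$\mathcal I=\{i\le k:d_i\le\tfrac14\},\qquad\mathcal J=\{j>k:d_j\le\tfrac14\}.$$
Either both sets are empty, and we skip this step, or $k\in\mathcal I$ and $k+1\in\mathcal J$. On these sets $\frac14\le f_i\le\frac34$. The numbers $\psi_i=\gamma_i/\lambda=(f_i/(1-f_i))^{1/2}$ lie in $[1,\sqrt3]$ on $\mathcal I$ and in $[1/\sqrt3,1]$ on $\mathcal J$.

Let $U_0,V_0,X_0,\beta_0$ collect the $u_i,v_i,w_i,\beta_i$ with $i\in\mathcal I\cup\mathcal J$. For the same indices let $\Gamma=\operatorname{diag}(\psi_i)$ and $M_0=\operatorname{diag}(\mu_i)$. By (2.1), $U_0^T(I-H)^{1/2}A=\lambda\operatorname{diag}(f_i^{1/2})V_0^TL$, so

$$\lambda\|V_0^TL\|\le2\alpha.\tag{4.11}$$

Define $C_{ji}=\omega/(\omega+f_i-f_j)$ for $j\in\mathcal J$ and $i\in\mathcal I$. Given $G$ with $\|G\|\le1$, now put
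$$\theta=\frac1{30\chi}\le\frac1{15},\qquad\Theta=\theta\,G\circ C,\qquad S=\begin{bmatrix}0&-\Theta^T\\ \Theta&0\end{bmatrix},\qquad R=e^{\pm S},$$
and take
$$E=\lambda U_0(R\Gamma R^T-\Gamma)V_0^TL.$$

We first check that $E$ is admissible. By (3.7), $\|\Theta\|\le\theta$, and the matrix $[(f_i-f_j)\Theta_{ji}]=\theta\omega(G-G\circ C)$ has norm at most $2\theta\omega$. The nonzero blocks of $S\Gamma-\Gamma S$ are $[(\psi_i-\psi_j)\Theta_{ji}]$ and its transpose, and
$$\psi_i-\psi_j=\frac{f_i-f_j}{(1-f_i)(1-f_j)(\psi_i+\psi_j)}.$$
Using $1-f_i\ge\frac14$, $1-f_j\ge\frac12$ and (3.7), we find
$$\|R\Gamma R^T-\Gamma\|\le\|S\Gamma-\Gamma S\|\le\frac{16\,\theta\omega}{1+1/\sqrt3}\le10.2\,\theta\omega.$$
The first inequality here comes from integrating the derivative of $e^{tS}\Gamma e^{-tS}$, and it also holds in the Frobenius norm. By (4.11),

$$\|E\|\le20.4\,\theta\chi\eta\le\eta/\sqrt2.\tag{4.12}$$

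Substitution in (2.1) shows that a GSVD of $(A+E,L)$ is obtained by replacing $U_0,V_0,X_0$ with $U_0R$, $V_0R$ and $X_0M_0^{-1}RM_0$. All other vectors, and all $\sigma_i$ and $\mu_i$, are unchanged. With $\Gamma^\flat=\operatorname{diag}(\Gamma_{\mathcal I}^{-1},0)$ we therefore have

$$\lambda V_0^TL(\tilde x_k-x_k)=(R\Gamma^\flat R^T-\Gamma^\flat)\beta_0.\tag{4.13}$$

Let $\Omega=(\Theta^T\Theta)^{1/2}$ and $\operatorname{sinc}t=(\sin t)/t$. The first block column of $R$ is $\left[\begin{smallmatrix}\cos\Omega\\ \pm Y\end{smallmatrix}\right]$, where
$$Y=\Theta\operatorname{sinc}\Omega=\operatorname{sinc}\big((\Theta\Theta^T)^{1/2}\big)\,\Theta.$$
Half the difference of (4.13) for the two signs has the blocks $(\cos\Omega)\Gamma_{\mathcal I}^{-1}Y^T\beta_{\mathcal J}$ and $Y\Gamma_{\mathcal I}^{-1}(\cos\Omega)\beta_{\mathcal I}$. By (4.11), each has norm at most $2\alpha W_k$. Since $\|(I-\cos\Omega)\beta_{\mathcal I}\|\le\frac\theta2\|\Theta\beta_{\mathcal I}\|$, we obtain

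$$2\alpha W_k\ge\tfrac12\|\Theta^T\beta_{\mathcal J}\|,\qquad2\alpha W_k\ge0.99\Big(\|\Theta\Gamma_{\mathcal I}^{-1}\beta_{\mathcal I}\|-\frac{\theta^2}2\|\Theta\beta_{\mathcal I}\|\Big).\tag{4.14}$$

Let $\Psi_+$ and $\Psi_-$ be the maxima of $\|(G\circ C)\beta_{\mathcal I}\|$ and $\|(G\circ C)^T\beta_{\mathcal J}\|$ over $\|G\|\le1$, attained at $G_+$ and $G_-$. Use $G=G_-$ in the first inequality of (4.14), and $G=G_+\Gamma_{\mathcal I}/\sqrt3$ in the second. This gives $2\alpha W_k\ge\theta\Psi_\pm/2$, or

$$\xi\Psi_\pm\le120\,\chi^2W_k.\tag{4.15}$$

*Step 5: the term $\Phi$.* For $i\in\mathcal I$ and $j\in\mathcal J$ put $c_i=\omega\beta_i/D_i$ and $t_j=D_j-D_k$. Then $|c_i|\ge a_i$ and $C_{ji}\beta_i=D_i(D_i+t_j)^{-1}c_i$. The row $j=k+1$ shows that $\Psi_+\ge\|c\|$. Lemmas 3.2 and 3.3 now give
$$N_0\equiv\mathcal N_{\mathcal J,\mathcal I}(a_{\mathcal I})\le\Psi_++8\|c\|\le9\Psi_+.$$
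If the sets are empty, put $N_0=0$.

Let $a'$ be the part of $a_+$ outside $\mathcal I$. Then $\|a'\|\le4\omega\rho$ and $\|a_+\|\le N_0+\|a'\|$. Consider $(G\circ\Lambda)a_+$ on the full index sets $\mathcal I_-\times\mathcal I_+$, with $\|G\|\le1$. The rows in $\mathcal J$ contribute at most $N_0+\|a'\|$, because $\Lambda_{ji}=1$ for $j\in\mathcal J$ and $i\notin\mathcal I$. The other rows have $\frac14<d_j\le1$ and hence occupy at most three levels. Each such level contributes at most $\|a_+\|$. Thus
$$\mathcal M(T_+)\le4N_0+16\,\omega\rho.$$
Interchanging the two sides gives the same estimate for $\mathcal M(T_-)$ in terms of $\Psi_-$. Together with (4.15) and Steps 1–3, this proves the first bound in (4.8).

*Step 6: the Frobenius norm.* In the definition of $\Psi_+$, restrict $G$ to matrices supported on row $k+1$. In that of $\Psi_-$, restrict it to column $k$. The restricted maxima are at least $\|a_{\mathcal I}\|$ and $\|a_{\mathcal J}\|$. For such $G$ the matrix $S\Gamma-\Gamma S$ has rank at most two, so the proof of (4.12) gives $\|E\|_F\le\eta$. Hence (4.15) holds for $W_k^{\rm Fro}$ and the restricted maxima. Since $\|a\|\le\|a_{\mathcal I}\|+\|a_{\mathcal J}\|+4\omega\rho$, the second bound in (4.8) follows.

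*Step 7: the case $L=I_n$, $F=0$.* Only Step 2 perturbed $L$, so only that step must be replaced. Now the $\gamma_i$ are the singular values of $A$, and $1/\sqrt2\le\lambda\xi\le1$. The choice $E=\eta u_kv_k^T$ gives
$$\|\tilde x_k-x_k\|=\frac{\eta|\beta_k|}{\lambda(\lambda+\eta)}\ge\xi\omega\rho_k.$$
The remaining term satisfies $\eta\|x_\lambda\|\le\eta\rho/\lambda\le\sqrt2\,\omega\rho$ and needs no separate construction. ■

**COROLLARY 4.3:** *Under the assumptions of Theorem 4.1, if $\chi\le1$ then*

$$W_k\asymp W_\lambda+\xi\,\Phi,\qquad W_\lambda\asymp\xi B.\tag{4.16}$$

*If $L=I_n$ and $0<\eta\le\gamma_k/4$ then, with or without the restriction $F=0$,*

$$W_k\asymp\frac{\varepsilon+\Phi}{\gamma_k},\qquad W_k^{\rm Fro}\asymp\frac{\varepsilon+\|a\|}{\gamma_k}.\tag{4.17}$$

**PROOF:** Combine Theorems 2.1, 4.1 and 4.2. For (4.17) use also the last inequality of Step 7 and $\frac45\omega\rho\le\|a\|\le\Phi$. ■

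Thus, for $\chi\le1$, the equal sensitivity observed in [6] extends to matrix errors precisely when $\Phi\lesssim B$.

## 5. The role of the gap

We first derive a simpler bound that contains the TGSVD estimate of [6, Theorem 4.1].

**COROLLARY 5.1:** *Under the assumptions of Theorem 4.1 there is an absolute constant $C_0$ such that*

$$W_k\le\|A_k^I\|\,\varepsilon+C_0\,\xi\Big(\eta\|x_k\|+\frac{\omega}{\omega+g}(\rho+\varepsilon)\Big).\tag{5.1}$$

**PROOF:** Split $a_\pm$ into levels and apply (3.5) with $r=1$ to each part. Since $a_i\le2^{-\nu_i}\rho_i$, the Cauchy–Schwarz inequality gives
$$\Phi\le(8/3)^{1/2}\,2^{-\nu_k}\rho\le\frac{4\omega\rho}{\omega+g}.$$
Now write $\tilde x_k-x_k=A_k^Ie+(\tilde A_k^I-A_k^I)\tilde b$. Apply Theorem 4.1 to the second term, with $\tilde b$ as an unperturbed right-hand side. This replaces $\rho$ by at most $\rho+\varepsilon$, and $\|x_\lambda\|$ by at most $\|x_k\|+\xi(\rho+\varepsilon)$. Since $\omega+g<1$, (5.1) follows. ■

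For $g>0$ and $\eta\to0$ only the first term of (5.1) remains. Hansen's bound follows from it by $\|A_k^I\|\le\|X\|/\sigma_k$ and $\|Ax_k\|\le\|A\|\|x_k\|$.

Using only the smallest gap can, however, lose a great deal. Let $L=I_n$, $A=\operatorname{diag}(1,\frac12,\dots,\frac1n)$, $\beta_i=i^{-2}$, $k<n$ and $\varepsilon=0$. Then $f_i=k^2/(k^2+i^2)$, $\|x_k\|\asymp1$, $\rho\asymp1/k$ and $\rho_i\le1/(ik)$. Also $d_i\gtrsim\min\{1,(1+|i-k|)/k\}$, so
$$a_i\lesssim\frac\omega k\Big(\frac1i+\frac1{1+|i-k|}\Big).$$
A vector whose entries are distinct terms of $1,\frac12,\frac13,\dots$ has $\mathcal N\lesssim\sum_{s\ge0}(1+s)2^{-s/2}\lesssim1$, by (3.5) applied to dyadic blocks. Together with $\Phi\ge\frac45\omega\rho$, this shows that $\Phi\asymp\omega/k$. By (4.17),
$$W_k/\|x_k\|\asymp k\eta\qquad\text{for all }0<\eta\le1/(4k).$$
The bound in [5] requires $\eta<1/(k(k+1))$ and contains a term of order at least $k^2\eta$. For this problem we therefore gain a factor of order $k$ in both the size of the bound and its range.

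Finally, we determine how much is lost by replacing $\Phi$ with $\|a\|$.

**THEOREM 5.2:** *Under the assumptions of Theorem 4.1, let $\ell=\log\log\frac4{\omega+g}$. Then*

$$\|a\|\le\Phi\lesssim\ell\,\|a\|,\qquad W_k^{\rm Fro}\le W_k\lesssim\chi^2\,\ell\;W_k^{\rm Fro}.\tag{5.2}$$

*For every integer $r\ge2$ there is a problem with $m=n=2r$, $L=I_n$ and $g=2^{-r-1}$ such that, for $\varepsilon=0$ and all $0<\omega\le g$, with or without the restriction $F=0$,*

$$W_k\gtrsim(\log r)\,W_k^{\rm Fro}.\tag{5.3}$$

**PROOF:** All $D_i$ lie in $[\omega+g,\omega+1]$, so there are at most $3+\log_2(1/(\omega+g))$ levels. Hence (5.2) follows from Lemma 3.2 and Theorems 4.1 and 4.2.

For (5.3) take $k=r$ and, for $l=1,\dots,r$,
$$f_{k+1-l}=\tfrac12+(2^l-2)g,\qquad f_{k+l}=\tfrac12-(2^l-1)g.$$
These are the filter factors of $A=\operatorname{diag}\big((f_i/(1-f_i))^{1/2}\big)$, with $\lambda=1$. Choose $b$ so that $\rho_{k+1-l}=2^l$ and $\rho_{k+l}=0$, and put $s=\omega/g\le1$.

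We have $D_{k+1-l}=D_{k+l}=(2^l-1+s)g$. These numbers at least double when $l$ increases by one, so their levels are distinct and $\Lambda$ is a full triangular pattern of order $r$. Also $s\le a_i\le2s$ for $i\le k$. Thus $\|a\|\le2s\sqrt r$, while
$$\Phi\ge s\max_{\|G\|\le1}\|\operatorname{tril}(G)(1,\dots,1)^T\|.$$

We use the classical Hilbert-type example $G_{jl}=1/(\pi(j-l+\frac12))$, cf. [8]. It is a section of the Toeplitz matrix with symbol $\mathrm{i}e^{-\mathrm{i}t/2}$ on $(0,2\pi)$, so $\|G\|\le1$. The $j$th row sum of $\operatorname{tril}(G)$ is at least $\pi^{-1}\log(2j+1)$. Hence $\Phi\gtrsim s\sqrt r\log r$, and (4.17) gives (5.3). ■

Since (5.3) persists as $\eta\to0$, the Frobenius-norm condition number with respect to $A$ does not determine the 2-norm condition number up to a constant. Their ratio can be of order $\log\log(1/g)$, which in this example is also of order $\log n$.

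## 6. Conclusion

For $\lambda=\gamma_k$ and $\eta\|Z^+\|\le\frac14$, the worst-case error of the TGSVD solution lies between absolute multiples of $\chi^{-2}\xi(B+\Phi)$ and $\xi(B+\Phi)$, with no assumption on the gap. The term $B$ is shared with Tikhonov regularization, and $\Phi$ is the additional cost of truncating.

This determines the error up to absolute constants in standard form, for the commuting pairs of Theorem 2.1, and for every pair in the graph norm. We have not optimized the constants. For pairs with large $\chi$ in the Euclidean norm, the upper bound still holds, but our two bounds remain a factor of order $\chi^2$ apart.
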